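# Choosing the number of singular components in Gaussian curve regression: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curve linear regression predicts one curve from another through the leading $K$ singular functions of their sample cross-covariance. We determine how large $K$ has to be. We consider infinite-dimensional Gaussian curves with a Hilbert–Schmidt regression operator and maximal correlation below one, observed either as $n$ independent pairs or as a stationary autoregression. The prediction loss caused by the reduction vanishes in every such model if and only if $\liminf K/n^{1/3}>0$. Under this condition, least squares with a ridge penalty $n^{-1/2}$ is consistent. For independent pairs with regressor eigenvalues $j^{-a}$, $a>1$, and $K$ up to a small multiple of $n$, the worst-case loss over a bounded class of models has exact order $\min\{1,K^{-a}\sqrt{n/K}\}$. The corresponding order for principal components is $K^{-a}$. We assume no eigengaps and no bound on the correlation dimension.

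## 1 Introduction

A regression between two curves is usually fitted after reducing each curve to finitely many scores. Principal components choose the scores of the regressor without looking at the response. To forecast daily electricity loads, Cho, Goude, Brossat and Yao (2013) proposed using the singular value decomposition (SVD) of the cross-covariance instead. They showed that a cross-covariance of finite rank $r$, the *correlation dimension*, leads to $r$ scalar regressions, and they estimated $r$ consistently. Each of those regressions still has infinitely many regressors, of which they retained ten. This leaves open how much is lost by keeping $K$ regressor scores, and whether the SVD loses less than principal components.

Perturbation theory for individual singular functions does not settle these questions. The best predictor may use a direction of the regressor that is uncorrelated with the whole response. Such a direction is orthogonal to every population singular function with a positive singular value, so it enters the estimated subspace only through sampling error. When the correlation dimension is infinite, it competes with infinitely many true singular functions.

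We show that the outcome is decided at $K\asymp n^{1/3}$. For the Gaussian models of Section 2.1, any positive multiple of $n^{1/3}$ components makes the loss vanish, while every sequence with $\liminf K/n^{1/3}=0$ fails in some fixed model. This holds both for independent pairs and for autoregressions. For independent pairs with polynomially decaying eigenvalues, we also find the exact worst-case order of the loss. It exceeds that of principal components by the factor $\sqrt{n/K}$, until it reaches a constant.

The SVD of a cross-covariance goes back to Tucker (1958), and is also known as maximum covariance analysis or PLS-SVD; see Bretherton et al. (1992). Yang et al. (2011) studied the estimation of singular functions of curves. Park et al. (2018) studied regression under a model formulated in the singular components. Mergny and Zdeborová (2025) and Léger and Chatelain (2025) obtained the limiting alignments of singular vectors for signals of fixed rank in proportionally growing dimensions. Helmer et al. (2024) observed empirically that the estimated singular vectors lean towards the leading principal components. Prediction theory is available for principal component regression (Crambes and Mas, 2013; Kim et al., 2026), for ridge estimation of autoregressions (Mas and Roche, 2026), and for the Krylov form of partial least squares, which is a different reduction (Delaigle and Hall, 2012; Babii et al., 2024). We know of no earlier necessary and sufficient condition on the number of singular components.

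Section 2 introduces the loss and states the cube-root law. Section 3 gives the finite-sample bounds behind it and the comparison with principal components. Section 4 concludes. The proofs are collected in the Supplement.

## 2 Regression on singular components

### 2.1 Loss from dimension reduction

We identify both spaces of curves with a separable infinite-dimensional Hilbert space $H$. For operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ the Hilbert–Schmidt norm, and $s_k(\cdot)$ the $k$-th singular value. We write $(f\otimes g)u=\langle g,u\rangle f$, and $P_V$ for the orthogonal projection onto $V$.

By a *model* we mean a centred Gaussian pair $(X,Y)$ with
$$Y=BX+\varepsilon,\qquad \|B\|_2<\infty,\qquad \varepsilon\text{ independent of }X,$$
such that the covariance $C$ of $X$ is injective, the covariance $C_Y$ of $Y$ has infinite rank, and
$$\rho=\sup_{u,w}\operatorname{corr}(\langle X,u\rangle,\langle Y,w\rangle)<1 .$$
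The cross-covariance is $\Sigma=BC=C_Y^{1/2}AC^{1/2}$, where $\|A\|=\rho$. Its rank may be infinite. Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $C$, and $e_1,e_2,\ldots$ its eigenfunctions.

We observe $(X_i,Y_i)$, $1\le i\le n$, under one of two schemes.

- **(I)** The pairs are independent copies of $(X,Y)$.
- **(AR)** The model has $C_Y=C$, and $Y_i=X_{i+1}=BX_i+\varepsilon_i$. Here $X_1\sim N(0,C)$, and the $\varepsilon_i$ are independent copies of $\varepsilon$, independent of $X_1$.

Scheme (AR) describes the forecasting of each day's curve from that of the previous day.

**Definition 1.** The excess prediction risk of an operator $T$ is $\mathcal R(T)=\|(T-B)C^{1/2}\|_2^2$. The *loss* of a finite-dimensional subspace $V$ is
$$\mathcal L(V)=\min\{\mathcal R(T):T=TP_V\}.$$

Since the model is Gaussian, no function of $P_VX$, linear or not, has excess risk below $\mathcal L(V)$.

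For $\alpha\ge0$, put $C_\alpha=C+\alpha I$ and
$$\Delta_\alpha(V)=\sup_{\|b\|\le1}\min_{u\in V}\|C_\alpha^{1/2}(b-u)\|^2=\sup\{\|z\|^2:z=C_\alpha^{1/2}x,\ \|x\|\le1,\ z\perp V\}.\tag{1}$$
Both expressions equal $\|(I-P)C_\alpha^{1/2}\|^2$, where $P$ projects onto $C_\alpha^{1/2}V$. This duality with sections of ellipsoids is standard in information-based complexity; see Hinrichs et al. (2021). The quantity $\Delta_\alpha(V)$ increases with $\alpha$, decreases as $V$ grows, and is at least $\alpha$. Applying (1) to each row of $B$ gives
$$\mathcal L(V)\le\min_{T=TP_V}\|(T-B)C_\alpha^{1/2}\|_2^2\le\|B\|_2^2\,\Delta_\alpha(V).\tag{2}$$

### 2.2 Estimation

Let $\hat C$ be the sample covariance of the $X_i$, and take the SVD
$$\hat\Sigma=\frac1n\sum_{i=1}^n(Y_i-\bar Y)\otimes(X_i-\bar X)=\sum_k\hat\sigma_k\,\hat\varphi_k\otimes\hat\psi_k,\qquad\hat\sigma_1\ge\hat\sigma_2\ge\cdots.$$
Under either scheme, $\hat\Sigma$ has rank $n-1$ almost surely. For $K,r<n$, let $\hat V_K=\operatorname{span}(\hat\psi_1,\ldots,\hat\psi_K)$, and let $\hat\Pi_r$ project onto $\operatorname{span}(\hat\varphi_1,\ldots,\hat\varphi_r)$. Define
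$$\hat B_{K,\alpha}=\arg\min_{T=TP_{\hat V_K}}\ \frac1n\sum_{i=1}^n\|Y_i-\bar Y-T(X_i-\bar X)\|^2+\alpha\|T\|_2^2 .$$
Then $\hat\Pi_r\hat B_{K,\alpha}$ is obtained from $r$ scalar regressions on $K$ scores. The estimator of Cho et al. (2013) has $\alpha=0$.

**Theorem 1.** Fix either scheme, and deterministic integers $1\le K_n<n$.

(i) Suppose that $\liminf K_n/n^{1/3}>0$. Then $\mathcal L(\hat V_{K_n})\to0$ in probability in every model. Moreover, for $\alpha_n=n^{-1/2}$ and any $r_n\to\infty$ with $r_n<n$,
$$\mathcal R(\hat\Pi_{r_n}\hat B_{K_n,\alpha_n})\to0\quad\text{in probability.}$$

(ii) Suppose that $\liminf K_n/n^{1/3}=0$. Then there is a model, not depending on $n$, with $\rho\le1/2$ and
$$\limsup_{n\to\infty}P\{\mathcal L(\hat V_{K_n})\ge1/50\}=1 .$$

We make three remarks.

(a) Part (i) does not come from estimating the population singular functions well. In the model constructed for (ii), all those with positive singular values, taken together, still leave a loss of at least $9/272$. Also, $s_{2j-1}(\Sigma)\le s_j(B)c_j=o(j^{-3/2})$ in every model. Thus only $o(n^{1/3})$ singular values exceed $n^{-1/2}$, the order of $\|\hat\Sigma-\Sigma\|$.

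(b) The spaces $\hat V_K$ are nested. Hence (i) extends to any data-driven $\hat K\ge K_n$, and (ii) to any $\hat K$ with $P(\hat K\le K_n)\to1$. For example, keeping the components with $\hat\sigma_k^2\ge n^{-1/2}$ retains $O_p(n^{1/4})$ of them, because $\sum_k\hat\sigma_k=O_p(1)$. That rule is therefore inconsistent in some model.

(c) The threshold concerns the regressor only. The number $r_n$ of response components may grow arbitrarily slowly.

The next proposition passes from the subspace to the fitted predictor. Put $d(\alpha)=\sum_jc_j/(c_j+\alpha)$.

**Proposition 1.** Under either scheme, let $\alpha=\alpha_n>0$ satisfy $d(\alpha)=o(n)$. Then, uniformly in $K<n$,
$$\mathcal R(\hat B_{K,\alpha})=O_p\{\Delta_\alpha(\hat V_K)+d(\alpha)/n\}.$$

The penalty cannot simply be omitted, since the scores have been chosen using the responses.

**Proposition 2.** Under scheme (I), for every sequence $1\le K_n<n$ there is a model in which $\mathcal R(\hat B_{K_n,0})$ does not tend to zero in probability.

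### 2.3 An illustration

The following heuristic explains the exponent, and is not used in the proofs. Let $z$ be a unit vector needed for prediction, with $\Sigma z=0$ and $\operatorname{var}\langle X,z\rangle\asymp1$. Suppose that $K$ other coordinates of $X$ each have variance about $1/K$, the most that a bounded trace allows. Let each be well correlated with its own coordinate of $Y$, and suppose that these pairs supply the leading singular functions.

Sampling error tilts each $\hat\psi_k$ towards $z$ by about $\sqrt{K/n}$. Each score then measures $\langle X,z\rangle$ with signal-to-noise ratio $(K/n)/(1/K)$. Regression pools the $K$ measurements, giving the ratio $K^3/n$.

## 3 Prediction from a finite sample

### 3.1 Separate pairs of curves

Define $t_K>0$ by $\sum_j\log(1+64c_j/t_K)=K/10$, and put $\hat c_K=s_{\lfloor K/2\rfloor+1}(\hat C)$. The first bound needs only a Gaussian component in the regressors. The rest of the data may be dependent, non-Gaussian or nonstationary.

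**Theorem 2.** Let $C$ be an injective covariance operator and let $\gamma>0$. Suppose that $X_i=X_i^0+\sqrt\gamma\,Z_i$, where the $Z_i$ are i.i.d. $N(0,C)$ and independent of $\{(X_i^0,Y_i):i\le n\}$. Suppose that the $Y_i-\bar Y$ span at least $K$ dimensions almost surely. Then for each $t\ge t_K$, with probability at least $1-e^{-K/20}$,
$$\Delta_t(\hat V_K)\le16\,t+12\left(\frac{n\,t\,\hat c_K}{\gamma K}\right)^{1/2}.$$

Scheme (I) satisfies these conditions with $\gamma=1-\rho^2$, since $\operatorname{cov}(X\mid Y)\succeq(1-\rho^2)C$.

We have $t_K\le640\operatorname{tr}(C)/K$. Dominated convergence then gives $Kt_K=10\sum_jt_K\log(1+64c_j/t_K)\to0$. Further, $\sum_{j>m}s_j(\hat C)\le\sum_{j>m}\langle\hat Ce_j,e_j\rangle$ for every $m$. Taking $m=\lfloor K/4\rfloor$, we obtain under scheme (I)
$$t_K=o(1/K),\qquad\mathbb E\hat c_K\le\frac4K\sum_{j>K/4}c_j=o(1/K).\tag{3}$$

### 3.2 Consecutive curves

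Theorem 2 does not cover scheme (AR), where the responses determine all regressors but one. In that case we use the equality $C_Y=C$ instead.

For real $m>0$, define $\theta_m$ by $\sum_j\min(1,c_j/\theta_m)=m$. Both $\theta_m$ and $m\theta_m=\sum_j\min(\theta_m,c_j)$ are non-increasing in $m$ and tend to zero. For integer $m$, we have $c_{m+1}\le\theta_m$.

**Theorem 3.** Assume scheme (AR). For each $\eta\in(0,1)$ there are constants $L$ and $K_0$, depending only on $\eta$ and $\rho$, with the following property. If $K_0\le K<n$, then with probability at least $1-\eta$,
$$\Delta_\alpha(\hat V_K)\le\alpha+L\left\{\theta_{\sqrt K}+(1+\|B\|_2^2)\frac{n\,\theta_{K/6}}{K^2}\right\}\qquad\text{for all }\alpha\ge0 .$$

### 3.3 Comparison with principal components

For $a>1$, let $\mathcal M_a$ be the class of models with $c_j=j^{-a}$, $\|B\|_2\le1$, $\mathbb E\|Y\|^2\le1$ and $\rho\le1/2$.

**Theorem 4.** Assume scheme (I). There is an absolute constant $\epsilon_0>0$ such that, for $1\le K\le\epsilon_0n$,
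$$\sup_{\mathcal M_a}\mathbb E\,\mathcal L(\hat V_K)\asymp\min\left\{1,\ K^{-a}\sqrt{n/K}\right\},$$
with constants depending only on $a$.

The theorem has the following consequences.

(a) By (2), the first $K$ population principal components lose at most $c_{K+1}\le K^{-a}$ on $\mathcal M_a$. If $K=o(n)$, the first $K$ sample principal components lose at most $8K^{-a}$ with probability tending to one; apply (8) below with $\alpha=K^{-a}$. The factor $\sqrt{n/K}$ is thus the worst-case cost of using the SVD. In particular models the SVD may still be the better reduction.

(b) Suppose that the $K\le n-2$ scores are fitted by ordinary least squares, without intercept, on a second independent sample of size $n$. The usual inverse Wishart calculation gives the conditional expected risk
$$\mathcal L(\hat V_K)+\{\mathcal L(\hat V_K)+\mathbb E\|\varepsilon\|^2\}\frac K{n-K-1}.$$
By Theorem 4, its worst-case mean over $\mathcal M_a$, minimised over deterministic $K$, has exact order $n^{-2a/(2a+3)}$. This is attained at $K\asymp n^{3/(2a+3)}$. Principal components attain the faster rate $O_p(n^{-2a/(2a+2)})$ with the smaller number $K\asymp n^{1/(a+1)}$.

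## 4 Conclusions

For the Gaussian models considered here, the SVD reduction is universally consistent exactly when it retains at least a constant multiple of $n^{1/3}$ regressor components. This exceeds the number of singular values above the level $n^{-1/2}$. Estimating the correlation dimension and choosing the number of regressor scores are therefore different problems.

We have not treated maximal correlation equal to one. Under scheme (AR) the threshold is sharp, but we do not claim that the rate in Theorem 3 is. The example behind Proposition 2 has an irregular spectrum, and we have not determined the worst-case rate of unpenalised least squares on the original sample over $\mathcal M_a$.

## Supplement: Proofs

Throughout, $E=\hat\Sigma-\Sigma$. Except in Section S.2, we put $\gamma=(1-\rho)/(1+\rho)$.

### S.1 Preliminaries

The first lemma takes the place of an eigengap condition. It is an elementary consequence of the determinant inequality of Horn (1950).

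**Lemma 1.** Let $S$ be a finite-rank operator, and let $P$ project onto its first $K$ right singular functions. Let $e$ be a unit vector such that $F=S(I-e\otimes e)$ has rank at least $K$. Denote the singular values and left singular functions of $F$ by $f_k$ and $u_k$. Then
$$\|Pe\|^2\ge\frac\tau{1+\tau},\qquad\tau=\sum_{k\le K}\frac{\langle Se,u_k\rangle^2}{f_k^2}.$$

*Proof.* Put $\pi(S)=\prod_{k\le K}s_k(S)^2$. Horn's inequality states that $\det(U^*SS^*U)\le\pi(S)$ for every isometry $U:\mathbb R^K\to H$.

Take $U=(u_1,\ldots,u_K)$ and use $SS^*=FF^*+Se\otimes Se$. This gives $\pi(S)\ge\pi(F)(1+\tau)$. Next apply the inequality to $F$, with $U$ formed from the first $K$ left singular functions of $S$. This gives $\pi(F)\ge\pi(S)(1-\|Pe\|^2)$. Hence $(1+\tau)(1-\|Pe\|^2)\le1$. ∎

**Lemma 2.** If $\xi$ is Gaussian with arbitrary mean and covariance $S\preceq I$, then
$$P\{\|\xi\|^2\le\operatorname{tr}(S)/4\}\le e^{-\operatorname{tr}(S)/5}.$$

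*Proof.* We have $\mathbb Ee^{-\|\xi\|^2/2}\le\det(I+S)^{-1/2}\le2^{-\operatorname{tr}(S)/2}$. Apply Markov's inequality, noting that $\frac12\log2-\frac18>\frac15$. ∎

Under (AR), $\operatorname{cov}(X_{i+h},X_i)=C^{1/2}A^hC^{1/2}$ for $h\ge0$. The self-adjoint block Toeplitz operator with blocks $A^h$ has symbol
$$(I-e^{\mathrm i\omega}A)^{-1}(I-AA^*)(I-e^{-\mathrm i\omega}A^*)^{-1}.$$
This is at least $(1-\rho^2)/(1+\rho)^2=\gamma$, and at most $1+2\sum_{h\ge1}\rho^h=1/\gamma$. Therefore
$$\gamma\operatorname{diag}(C,\ldots,C)\preceq\operatorname{cov}(X_1,\ldots,X_{n+1})\preceq\gamma^{-1}\operatorname{diag}(C,\ldots,C).\tag{4}$$

**Lemma 3.** Assume either scheme. For bounded deterministic $D_1,D_2$, put $M_1=D_1C_Y^{1/2}$ and $M_2=D_2C^{1/2}$.

(a) $\mathbb E\|D_1ED_2^*\|_2\le3\gamma^{-1}n^{-1/2}\|M_1\|_2\|M_2\|_2$.

(b) If $\|M_l\|\le1$ and $\|M_l\|_2^2\le k\le n$ for $l=1,2$, then $\mathbb E\|D_1ED_2^*\|\le7\gamma^{-1}\sqrt{k/n}$.

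The same bounds hold for finite-dimensional curves, and with $(E,C_Y)$ replaced by $(\hat C-C,C)$.

*Proof.* We use only joint Gaussianity and the upper bound in (4), for the regressors and for the responses separately. The centring term $D_1\bar Y\otimes D_2\bar X$ has expected norm at most $\|M_1\|_2\|M_2\|_2/(\gamma n)$.

For the remaining term we use standard Gaussian decoupling. Let $\mathcal S'$ be an independent copy of the sample $\mathcal S$, and put $Q(\mathcal S,\mathcal S')=n^{-1}\sum_iD_1Y_i\otimes D_2X_i'$. The samples $\mathcal S_\pm=(\mathcal S\pm\mathcal S')/\sqrt2$ are independent copies of $\mathcal S$, and
$$Q(\mathcal S,\mathcal S)-Q(\mathcal S',\mathcal S')=Q(\mathcal S_+,\mathcal S_-)+Q(\mathcal S_-,\mathcal S_+).$$
In either norm, Jensen's inequality now gives
$$\mathbb E\|Q(\mathcal S,\mathcal S)-\mathbb EQ(\mathcal S,\mathcal S)\|\le2\,\mathbb E\|Q(\mathcal S,\mathcal S')\|\le\frac2{\gamma n}\mathbb E\|M_1G_1G_2^*M_2^*\|.$$
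Here $G_1,G_2$ are independent standard Gaussian arrays with $n$ columns. In the second step we added independent Gaussian terms to raise each covariance to its upper bound.

In Hilbert–Schmidt norm, the last expectation is at most $\sqrt n\|M_1\|_2\|M_2\|_2$. For the operator norm we use the Chevet–Gordon inequality $\mathbb E\|SGT\|\le\|S\|\|T\|_2+\|S\|_2\|T\|$ for a standard Gaussian matrix $G$ (Halko et al., 2011, Proposition 10.1), which extends to Hilbert–Schmidt $S,T$ by truncation. Two applications bound the expectation by $\sqrt{nk}+\sqrt k(\sqrt n+\sqrt k)\le3\sqrt{nk}$. ∎

The lower bounds use the following **continuity principle**. Put
$$\ell_b(V)=\min_{u\in V}\|C^{1/2}(b-u)\|^2,$$
so that $\mathcal L(V)\ge\ell_b(V)$ when $b=B^*e_1$. Fix $n$, $q$ and $b$. Consider data for which $\hat\sigma_q>\hat\sigma_{q+1}$ and $C$ is positive definite on $\hat V_q$.

At such a point, $P_{\hat V_q}$ is continuous in the data, so $\ell_b(\hat V_q)$ is jointly continuous in the data and $C$. The same holds for $\|\hat B_{q,0}C^{1/2}\|_2$, because $\hat\sigma_q>0$ makes $\hat C$ positive definite on $\hat V_q$. Suppose that these conditions, and a strict lower bound on either quantity, hold with probability greater than $p_0$. By Markov's inequality, the bound still holds with probability greater than $p_0$ after any sufficiently small perturbation of $C$ in norm and of the curves in mean square.

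### S.2 Proof of Theorem 2

Let $P=P_{\hat V_K}$ and $\mathcal E=\{C^{1/2}x:\|x\|\le1\}$. Define $\mathbf X:H\to\mathbb R^n$ by $\mathbf Xu=(\langle X_i-\bar X,u\rangle)_i$, and $\mathbf Y$ likewise. Then $\hat\Sigma=\mathbf Y^*\mathbf X/n$.

*Step 1: one direction.* Fix $z\in\mathcal E\setminus\{0\}$, and put $s=\|z\|$ and $e=z/s$. Since $C\succeq z\otimes z$, we may write $Z_i=Z_i'+\zeta_iz$, with $\zeta\sim N(0,I_n)$ independent of all the $X_i^0,Y_i,Z_i'$. Condition on the latter variables. This fixes $\mathbf X_e=\mathbf X(I-e\otimes e)$ and $F=\mathbf Y^*\mathbf X_e/n$.

The Gaussian components make the vectors $(I-e\otimes e)X_i$ linearly independent almost surely. So the range of $\mathbf X_e$ consists of all vectors with zero sum, and $\operatorname{rank}F=\operatorname{rank}\mathbf Y\ge K$.

Apply Lemma 1 to $S=\hat\Sigma$. Let $W$ be the $n\times K$ matrix with columns $\mathbf Yu_k/f_k$. Then
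$$\tau=\|\mu+\sqrt\gamma\,s\,n^{-1}W^*\zeta\|^2$$
for a conditionally fixed vector $\mu$. The columns of $\mathbf X_e^*W/n$ are right singular functions of $F$, hence orthonormal. Put $j=\lfloor K/2\rfloor$ and $c'=s_{j+1}(\mathbf X_e)^2/n\le\hat c_K$. We obtain
$$1=s_K(\mathbf X_e^*W/n)\le\sqrt{c'/n}\;s_{K-j}(W).$$
Thus at least $K/2$ eigenvalues of the covariance $\gamma s^2n^{-2}W^*W$ are at least $\gamma s^2/(nc')$. Project onto their eigenvectors, standardise, and apply Lemma 2. With probability at least $1-e^{-K/10}$, we get $\tau\ge\gamma Ks^2/(8n\hat c_K)$. Lemma 1 then gives
$$\|z\|^2\le\|Pz\|^2\left(1+\frac{8n\hat c_K}{\gamma K\|z\|^2}\right).\tag{5}$$

*Step 2: a net.* Take a maximal subset $\mathcal N$ of $\mathcal E$ with pairwise distances greater than $\sqrt t$. Let $H_0=\operatorname{span}\{e_j:c_j>t/16\}$. Every point of $\mathcal E$ is within $\sqrt t/4$ of $H_0$. Hence the balls in $H_0$ of radius $\sqrt t/4$, centred at the projections of the points of $\mathcal N$, are disjoint. They lie in $2(\mathcal E\cap H_0)$. Comparing volumes,
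$$|\mathcal N|\le\prod_{c_j>t/16}(64c_j/t)^{1/2}\le e^{K/20}.$$
So (5) holds at all nonzero points of $\mathcal N$ with probability at least $1-e^{-K/20}$.

*Step 3: conclusion.* Let $z_*=C_t^{1/2}x$ with $\|x\|\le1$ and $Pz_*=0$. Since $\|C_t^{1/2}-C^{1/2}\|\le\sqrt t$, some $z\in\mathcal N$ satisfies $\|z-z_*\|\le2\sqrt t$. Then $\|Pz\|^2\le4t$, and (5) yields
$$\|z\|^2\le4t+\{32\,nt\hat c_K/(\gamma K)\}^{1/2}.$$
This also holds if $z=0$. The theorem follows from $\|z_*\|^2\le2\|z\|^2+8t$ and (1). ∎

### S.3 Proof of Theorem 3

The splitting into leading and trailing coordinates follows the analysis of Gaussian sketches in Halko et al. (2011) and Hinrichs et al. (2021). Put $R=\|B\|_2$. Constants implicit in $\lesssim$ depend only on $\eta$ and $\rho$. Take integers $k\le m$ with $M=m+2k\le K/3$ and $k$ sufficiently large. They are chosen in Step 5.

*Step 1: the first discarded singular value.* Let $Q$ project onto the closed span of $\{e_j:j>M\}$. Let $Q'$ project onto those vectors in this span that are orthogonal to the first $M$ left singular functions of $B$. Then $\hat\Sigma-Q'\hat\Sigma Q$ has rank at most $3M\le K$, and $\|Q'B\|\le R/\sqrt M$. Apply Lemma 3(b) with $D_1=D_2=\theta_M^{-1/2}Q$. With probability at least $1-\eta/3$,
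$$\hat\sigma_{K+1}\le\|Q'BCQ\|+\|QEQ\|\lesssim\theta_M\big(R/\sqrt M+\sqrt{M/n}\big).\tag{6}$$

*Step 2: response directions with little signal.* Let $W$ be the orthogonal complement of $Be_1,\ldots,Be_m$ and the first $k$ left singular functions of $B$. Let $C_W$ be the compression of $C$ to $W$. Since $W$ has codimension at most $m+k$, interlacing gives $\operatorname{tr}\min(1,C_W/\theta_M)\ge M-m-k=k$.

Choose $\theta\ge\theta_M$ with $\operatorname{tr}\min(1,C_W/\theta)=k$, and put $D=\max(C_W,\theta)^{-1/2}P_W$. Then
$$DCD^*\preceq I,\qquad\operatorname{tr}(DCD^*)=k,\qquad\|D\|^2\le1/\theta_M .$$
The operator $D\Sigma$ vanishes on $e_1,\ldots,e_m$. Writing $\Sigma=C^{1/2}AC^{1/2}$ gives $\|D\Sigma\|^2\le\theta_m$. Writing $\Sigma=BC$ gives $\|D\Sigma\|^2\le R^2\theta_m^2/(k\theta_M)$. Hence
$$\|D\Sigma\|^2\le(1+R^2)\theta_m\mu,\qquad\mu=\min\{1,\theta_m/(k\theta_M)\}\ge1/k .$$

*Step 3: a lower bound for the sampling error.* Put $L_1=21/(\gamma\eta)$. Choose $\epsilon\in(0,1]$ with $(1+32L_1/\gamma)^\epsilon\le e^{1/10}$. By Lemma 3(b), with probability at least $1-\eta/3$,
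$$\|DEu\|\le L_1\sqrt{k/n}\;\|\max(C,\theta_{\epsilon k})^{1/2}u\|\qquad\text{for all }u.\tag{7}$$
Let $H_0=\operatorname{span}\{e_j:c_j>\theta_{\epsilon k}\}$. Its dimension is at most $\epsilon k\le m$, so $DE=D\hat\Sigma$ on $H_0$.

Fix $u\in H_0$ with $\|C^{1/2}u\|=1$, and put $x_i=\langle X_i,u\rangle$. By (4), we may write $X_i=X_i^0+\sqrt\gamma Z_i$ for $i\le n+1$, with $Z_i$ i.i.d. $N(0,C)$ and independent of the $X_i^0$. Lemma 2 gives
$$\sum_{i\le n}(x_i-\bar x)^2\ge\gamma(n-1)/4$$
except with probability $e^{-(n-1)/5}$.

Now condition on all the $X_i^0$ and $\langle Z_i,u\rangle$. The vector $D\hat\Sigma u=n^{-1}\sum_{i\le n}(x_i-\bar x)DX_{i+1}$ is then Gaussian, with covariance
$$\gamma n^{-2}\sum_{i\le n}(x_i-\bar x)^2\cdot D(C-Cu\otimes Cu)D^* .$$
The last factor is at most $I$ and has trace at least $k-1$. A second application of Lemma 2 gives $\|DEu\|\ge(\gamma/8)\sqrt{k/n}$, with total failure probability at most $2e^{-(k-1)/5}$.

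In the norm $\|C^{1/2}\cdot\|$, the unit sphere of $H_0$ has a $\gamma/(16L_1)$-net of at most $(1+32L_1/\gamma)^{\epsilon k}\le e^{k/10}$ points. For large $k$, the union bound over this net is at most $\eta/3$. Outside that event, (7) gives
$$\|DEu\|\ge(\gamma/16)\sqrt{k/n}\;\|C^{1/2}u\|\qquad\text{for all }u\in H_0 .$$

*Step 4: combining the bounds.* Let $u\perp\hat V_K$ be a unit vector. Write $u=u_1+u_2$ with $u_1\in H_0$ and $u_2\perp H_0$. We have
$$DEu_1=D\hat\Sigma u-D\Sigma u-DEu_2,\qquad\|\hat\Sigma u\|\le\hat\sigma_{K+1},\qquad\|C^{1/2}u_2\|^2\le\theta_{\epsilon k}.$$
By Steps 1–3, with probability at least $1-\eta$, every such $u$ satisfies
$$\|C^{1/2}u\|^2\lesssim\theta_{\epsilon k}+\frac nk\left(\frac{\hat\sigma_{K+1}^2}{\theta_M}+\|D\Sigma\|^2\right)\lesssim\theta_{\epsilon k}+(1+R^2)\frac{n\theta_m\mu}k .$$
The last step uses (6), together with $M\theta_M\le\epsilon k\,\theta_{\epsilon k}$ and $\theta_M/M\le\theta_m\mu$.

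*Step 5: choice of $m$ and $k$.* Put $m_0=\lceil K/6\rceil$, $k_l=\lfloor2^{-l}K/48\rfloor$ and $m_{l+1}=m_l+2k_l$. Then $m_{l+1}\le K/4+1\le K/3$ for $K\ge12$. Let $l\ge0$ be the first index for which
$$\theta_{m_{l+1}}\ge\theta_{m_l}/16\qquad\text{or}\qquad8^l\ge K,$$
and take $(m,k)=(m_l,k_l)$.

Then $\theta_m\le16^{-l}\theta_{K/6}$. For large $K$ we also have $k\ge2^{-l}K/96\ge K^{2/3}/192$, so that $\epsilon k\ge\sqrt K$. In the first case $\mu\le16/k$. In the second, $\mu\le1$ and $8^{-l}\le1/K$. Either way, $\theta_m\mu/k\lesssim\theta_{K/6}/K^2$.

We have shown that $\|C^{1/2}u\|^2\le\delta\|u\|^2$ for all $u\perp\hat V_K$, where $\delta$ is the term $L\{\cdots\}$ in the theorem. If $z=C_\alpha^{1/2}x\perp\hat V_K$ and $\|x\|\le1$, then $\|z\|^2=\langle x,C_\alpha^{1/2}z\rangle\le\sqrt{\delta+\alpha}\,\|z\|$. Now apply (1). ∎

### S.4 Proofs of Proposition 1 and Theorem 1(i)

Write $\hat C_\alpha=\hat C+\alpha I$. Apply Lemma 3(b) to $\hat C-C$, with $D_1=D_2=C_\alpha^{-1/2}$ and $k=d(\alpha)=o(n)$. With probability tending to one,
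$$\tfrac12C_\alpha\preceq\hat C_\alpha\preceq2C_\alpha.\tag{8}$$
In the norm $T\mapsto\|T\hat C_\alpha^{1/2}\|_2$, the estimator $\hat B_{K,\alpha}$ is the orthogonal projection of $\tilde B=\hat\Sigma\hat C_\alpha^{-1}$ onto $\{T:T=TP_{\hat V_K}\}$. By (2) and (8),
$$\mathcal R(\hat B_{K,\alpha})\le2\|(\tilde B-B)\hat C_\alpha^{1/2}\|_2^2+4\|B\|_2^2\Delta_\alpha(\hat V_K).$$
We have $(\tilde B-B)\hat C_\alpha=E-B(\hat C-C)-\alpha B$. By Lemma 3(a) and (8), the first term on the right is therefore $O_p\{d(\alpha)/n+\alpha\}$. It does not depend on $K$, and $\alpha\le\Delta_\alpha(\hat V_K)$. This proves Proposition 1.

For Theorem 1(i), write $K=K_n$ and $\alpha=n^{-1/2}$. We first show that $\Delta_\alpha(\hat V_K)\to0$ in probability.

- Under (I), use Theorem 2 with $t=\max(t_K,\alpha)$. By (3), $t=o(n^{-1/3})$ and $nt\hat c_K/K=o_p(n^{2/3}/K^2)=o_p(1)$.
- Under (AR), use Theorem 3, together with $\theta_{\sqrt K}\to0$ and $\theta_{K/6}=o(1/K)$.

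Hence $\mathcal L(\hat V_K)=o_p(1)$ by (2). Since $d(\alpha)\le\sqrt n\operatorname{tr}C$, Proposition 1 gives $\mathcal R(\hat B_{K,\alpha})=o_p(1)$.

Finally, put $\delta_n=\|(I-\hat\Pi_{r_n})\Sigma\|$. Then $\delta_n\le s_{r_n+1}(\Sigma)+2\|E\|=o_p(1)$. As $Be_j=\Sigma e_j/c_j$,
$$\mathcal R(\hat\Pi_{r_n}\hat B_{K,\alpha})\le\mathcal R(\hat B_{K,\alpha})+\sum_j\min\{c_j\|B\|^2,\ \delta_n^2/c_j\}.$$
The sum is $o_p(1)$ by dominated convergence. ∎

### S.5 Proof of Theorem 1(ii)

We construct $C=C_Y=\operatorname{diag}(v_j)$, with the $v_j$ not necessarily ordered, and a matrix $A$. The rows of $A$ will have disjoint supports and norms at most $1/2$, so that $\rho\le1/2$. The entries of $\Sigma$ and $B$ are
$$\Sigma_{jk}=A_{jk}\sqrt{v_jv_k},\qquad B_{jk}=A_{jk}\sqrt{v_j/v_k}.$$
The argument is the same for both schemes.

*The construction.* Start with two coordinates, with $v_1=1$, $v_2=1/4$, $A_{11}=A_{12}=1/4$, and second row zero. Put $b=B^*e_1=e_1/4+e_2/2$ and $z_0=(2e_2-e_1)/\sqrt{17}$. At every stage we shall have
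$$\Sigma z_0=0,\qquad\|C^{-1/2}z_0\|=1,\qquad\langle b,z_0\rangle^2=9/272.\tag{9}$$

At stage $l\ge1$, call the existing coordinates *old*, and let $d$ be the number of zero rows. Fix $0<\kappa_l\le2^{-l}$. For a large $n$, put
$$p=\max\{K_n,\lceil n^{1/4}\rceil\},\qquad\nu=\kappa_l/p .$$
We let $n\to\infty$ along a subsequence on which $K_n^3/n\to0$. Then $\nu\to0$ and $n\nu^3\to\infty$. The old coordinates and $\kappa_l$ stay fixed in all order symbols below.

Add $p+d$ *source* coordinates of variance $\nu$, and $p$ *target* coordinates of variance $\nu^2$. Leave the source rows zero. Give each target row and each old zero row one entry, in a source column of its own, as follows.

| Row | Entry of $A$ | Entry of $B$ | Entry of $\Sigma$ |
|---|---|---|---|
| target | $1/2$ | $\sqrt\nu/2$ | $\sigma:=\nu^{3/2}/2$ |
| old zero row $j$ | $\sqrt{\kappa_l\nu/(dv_j)}$ | $\sqrt{\kappa_l/d}$ | $\nu\sqrt{\kappa_l/d}$ |

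For large $n$, the entries of $A$ are at most $1/2$. The stage adds at most $3\kappa_l$ to $\operatorname{tr}C$, and $5\kappa_l/4$ to $\|B\|_2^2$.

*Analysis of one stage.* Consider the finite-dimensional model obtained so far. Its cross-covariance has rank $q$ with $K_n\le q<n$, and its smallest positive singular value is $\sigma$. Let $\Sigma^+$ be the Moore–Penrose inverse. Let $Q$ project onto the new coordinates, and put
$$E_0=(I-\Sigma\Sigma^+)E=(I-\Sigma\Sigma^+)\hat\Sigma,$$
which consists of the source rows of $\hat\Sigma$. The rows of $\Sigma$ are orthogonal, so the table gives $\|\Sigma^+C^{1/2}\|_2^2=O(\nu^{-2})$. By Lemma 3,
$$\|E\|=O_p(n^{-1/2})=o_p(\sigma),\qquad\|\Sigma^+E\|=O_p(n^{-1/2}\nu^{-1})=o_p(\sqrt\nu),$$
$$\|E_0Q\|=O_p(\nu\sqrt{p/n})=O_p(\sqrt{\nu/n}).$$
In particular, $\hat\sigma_q>\sigma/2>\hat\sigma_{q+1}$ with probability tending to one, and we work on this event. Put $P=P_{\hat V_q}$ and $T=\sum_{k\le q}\hat\sigma_k^{-2}\hat\psi_k\otimes\hat\psi_k$. Then
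$$P=T\hat\Sigma^*\hat\Sigma,\qquad\|T\|\le4/\sigma^2,\qquad\|T\hat\Sigma^*\|\le2/\sigma .$$

Split the span of the old coordinates orthogonally as $H_0\oplus H_1$, where $H_0$ is its intersection with $\ker\Sigma$. We claim that
$$\beta:=\|PP_{H_0}\|=o_p(\sqrt\nu).\tag{10}$$
For $z\in H_0$, put $z_1=\Sigma^+Ez$. Then $\hat\Sigma z=Ez=\hat\Sigma z_1-Ez_1+E_0z$, and so
$$Pz=Pz_1-T\hat\Sigma^*Ez_1+TE_0^*E_0z .$$
It follows that $\beta\le o_p(\sqrt\nu)+\|TE_0^*\|\,\|E\|$.

The space $H_1$ is spanned by the rows that were nonzero before this stage, and those rows have not changed. So each unit $u\in H_1$ equals $\Sigma^*w$ with $\|w\|=O(1)$. Writing $Tu=T\hat\Sigma^*w-TE^*w$ gives $\|TP_{H_1}\|=O_p(1/\sigma)$. Also, $\|TP_{H_0}\|\le4\beta/\sigma^2$. Inserting $I=P_{H_0}+P_{H_1}+Q$ between $T$ and $E_0^*$, we find
$$\beta\le o_p(\sqrt\nu)+O_p\{(n\sigma^2)^{-1}\}\,(\beta+\sigma+\sqrt\nu).$$
Since $n\sigma^2\to\infty$ and $\sigma\le\sqrt\nu$, this proves (10).

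Every $u\in\hat V_q$ equals $\hat\Sigma^*w$ with $\|w\|\le2\|u\|/\sigma$. The target columns of $\Sigma$ vanish, so the target part of $u$ has norm at most $\|E\|\|w\|=o_p(1)\|u\|$. All other coordinates have variance at least $\nu$. Thus $\|C^{1/2}u\|\ge\sqrt\nu\|u\|/2$ on $\hat V_q$, with probability tending to one.

The minimiser $u$ in $\ell_b(\hat V_q)$ satisfies $\|C^{1/2}u\|\le\|C^{1/2}b\|$, so $\|u\|=O_p(\nu^{-1/2})$. By (10), $\langle u,z_0\rangle=o_p(1)$. By (9) and the Cauchy–Schwarz inequality,
$$\ell_b(\hat V_q)\ge\langle b-u,z_0\rangle^2=9/272-o_p(1).$$
Choose $n=n_l>n_{l-1}$ so large that the above events, and $\ell_b(\hat V_q)>1/50$, hold together with probability greater than $1-2^{-l}$.

*Passage to one model.* Continuing indefinitely gives an injective trace-class $C$ and a Hilbert–Schmidt $B$, hence a model. Rows created after stage $l$ have no entries in the columns present at stage $l$. So $A$ is block triangular, and the corresponding leading block of $A^h$ is the $h$-th power of the stage-$l$ matrix.

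Under either scheme, the final sample is therefore a stage-$l$ sample plus remainders of mean square at most $3\sum_{l'>l}\kappa_{l'}$. The covariance $C$ changes by at most the same amount. By the continuity principle, the $\kappa_l$ can be chosen successively so small that, in the final model,
$$P\{\ell_b(\hat V_q)>1/50\}>1-2^{-l}\qquad\text{at }n=n_l,\text{ for every }l.$$
As $\hat V_{K_{n_l}}\subset\hat V_q$, the result follows. ∎

### S.6 Proof of Proposition 2

By Theorem 1(ii), we may assume that $K_n\to\infty$. Take $X$ and $Y$ independent, so that $B=0$. Give them independent coordinates, the first coordinate of $Y$ having variance one. We again add coordinates in stages.

Suppose that $X$ currently has $d$ coordinates. For a large $n$, extend $Y$ to exactly $K=K_n$ coordinates, and add $n-1$ coordinates of a common variance $\nu$ to $X$. The new variances may be arbitrarily small. After centring and an orthogonal transformation, the data matrices $\mathbf X,\mathbf Y$ have $n-1$ independent rows. The operator $\hat\Sigma$ has rank $K$, and $\hat V_K=\mathbf X^*\mathcal Y$, where $\mathcal Y$ is the column space of $\mathbf Y$.

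Let $y_1$ be the first column of $\mathbf Y$. Let $y$ be its projection onto the subspace of $\mathcal Y$ orthogonal to the $d$ old columns of $\mathbf X$. Given $\mathbf Y$, this subspace is uniformly distributed with codimension $d$ in $\mathcal Y$. Hence $\mathbb E\{\|y_1-y\|^2/\|y_1\|^2\}=d/K\to0$.

The score space $\mathbf X\hat V_K$ contains $\mathbf X\mathbf X^*y=\nu GG^*y$, where $G$ is a square standard Gaussian matrix independent of $y$. We have $\|G\|\le\{2+o_p(1)\}\sqrt n$. So the cosine of the angle between $y$ and $GG^*y$ is at least
$$\frac{\|G^*y\|}{\|G\|\,\|y\|}\ge\frac12-o_p(1).$$
The least squares coefficient $\hat b$ for $y_1$ therefore satisfies $\|\mathbf X\hat b\|^2\ge\{1/4-o_p(1)\}n$. The standardised design $\mathbf XC^{-1/2}$ also has norm at most $\{2+o_p(1)\}\sqrt n$. It follows that
$$\mathcal R(\hat B_{K,0})\ge\|C^{1/2}\hat b\|^2\ge1/16-o_p(1).$$
Choose $n$ so that this risk exceeds $1/20$ with probability greater than $1/2$. By the continuity principle, the later stages can be given summable variances small enough to preserve this. ∎

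### S.7 Proof of Theorem 4

*Upper bound.* Comparison with an integral gives $\sum_j\log(1+64j^{-a}/t)\lesssim t^{-1/a}$, so $t_K\lesssim K^{-a}$. By (3), $\mathbb E\hat c_K\lesssim K^{-a}$. Also, $\mathcal L\le1$ on $\mathcal M_a$. Theorem 2, (2) and Jensen's inequality give
$$\mathbb E\mathcal L(\hat V_K)\lesssim K^{-a}\sqrt{n/K}+e^{-K/20}\lesssim K^{-a}\sqrt{n/K}.$$

*Lower bound.* Take $i\ge1$ with $2i\le K+1$, and put
$$w_1=(e_i+e_{2i})/\sqrt2,\qquad x_0=(e_i-e_{2i})/\sqrt2 .$$
Complete these to an orthonormal basis $x_0,w_1,\ldots,w_K$ of $\operatorname{span}(e_1,\ldots,e_{K+1})$. With further independent standard normal variables $g_k$, define
$$Z=\sum_{j\le K+1}c_j^{-1/2}\langle X,e_j\rangle e_j,\qquad\xi_k=\tfrac12\langle Z,w_k\rangle+\tfrac{\sqrt3}2g_k,\qquad Y=\sum_{k\le K}\omega_k\xi_ke_k .$$
Set $\omega_1=\sqrt{c_{2i}}$. Then $b=B^*e_1=\frac12\sqrt{c_{2i}}\,C^{-1/2}w_1$ has norm at most $1/2$. Take the other $\omega_k>0$ so small that $\|B\|_2\le1$ and $\mathbb E\|Y\|^2<1$. Here $\rho=1/2$.

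Let $\hat A$ be the sample cross-covariance of $\xi=(\xi_k)$ and $Z$. By Lemma 3(b), with probability at least $3/4$ it is within $\delta=L_0\sqrt{K/n}$ of its population value, where $L_0$ is an absolute constant. Choose $\epsilon_0$ so that $\delta\le1/32$.

On this event, the restriction of $\hat A$ to $\operatorname{span}(w_1,\ldots,w_K)$ has an inverse of norm at most 4, while $\|\hat Ax_0\|\le\delta$. So there is an $x$ with $\hat Ax=0$ and $\|x-x_0\|\le4\delta$. The vector $z=C^{-1/2}x$ satisfies $\hat\Sigma z=0$, and hence $z\perp\hat V_K$. Since $c_{2i}\le c_i/2$,
$$|\langle b,z\rangle|\ge\frac{\sqrt{c_{2i}}}2\left(\frac1{4c_{2i}}-\frac{4\delta}{c_{2i}}\right)\ge\frac1{16\sqrt{c_{2i}}},\qquad\|C^{-1/2}z\|\le\frac1{c_{2i}}+\frac{4\delta}{c_{K+1}} .$$
The Cauchy–Schwarz inequality now gives
$$\ell_b(\hat V_K)\ge\frac{\langle b,z\rangle^2}{\|C^{-1/2}z\|^2}\ge\frac{c_{2i}}{256\,(1+4\delta c_{2i}/c_{K+1})^2}.$$
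The admissible values of $c_{2i}$ decrease from $2^{-a}$ to at most $K^{-a}$, with successive ratios at least $2^{-a}$. We may therefore choose $i$ with $c_{2i}\asymp\min\{1,K^{-a}\sqrt{n/K}\}$. For this choice the denominator is bounded.

Finally, add to $Y$ a small independent Gaussian curve whose covariance has infinite rank. This leaves $B$ unchanged and produces a member of $\mathcal M_a$. Before the addition, $\hat\Sigma$ had rank exactly $K$ on the above event. By the continuity principle, half of the lower bound still holds with probability greater than $1/2$. ∎
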